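# The Curse of Data Complexity for a Nonlinear Schrödinger Equation Begins at the Scaling-Critical Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning an arbitrary Lipschitz or $C^k$ operator requires exponentially many samples. We show that this curse also occurs for a single classical PDE with unknown coefficients, and we locate its onset. The equation is the Schrödinger equation with saturable nonlinearity in dimension $d\ge2$. The unknowns are the saturation intensity and a time-dependent potential bounded in $L^r$. All the resulting solution operators obey the same Lipschitz bound. For $r<d/2$, their sampling widths, continuous nonlinear widths and entropy numbers decay no faster than a power of $1/\log n$. This holds for the usual Gaussian inputs, even if only the spatial mean of the solution is wanted. For $r>d/2$, any solution operator that fits $n$ random samples has error $O(n^{-\beta})$ for every $\beta<1/d$, under every input distribution with a finite second moment.

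## 1 Introduction

Operator learning replaces the solution map of a partial differential equation (PDE) by a model fitted to input-output pairs. Each pair costs a simulation or an experiment, so one wants to know how many are needed.

Kovachki, Lanthaler and Mhaskar [9] gave two answers. On the unit ball of $C^k$ functionals, the best error obtainable from $n$ samples is at least a negative power of $\log n$. They call this the curse of data complexity. On operators that Fourier neural operators (FNOs) approximate at an algebraic rate, the error is algebraic in $n$. Related lower bounds concern continuous widths [14], linear measurements [1], model size [11] and bit counts [10]. They too are proved for classes defined by smoothness alone.

For classes defined by a PDE, the known results point the other way. Algebraic or faster rates hold for linear elliptic equations [4], linear Schrödinger equations [15], and nonlinear dissipative equations [7, 18, 20]. The survey [5] poses the problem of identifying relevant classes with algebraic sample complexity. One might expect the curse to disappear as soon as the operator is known to solve a stable local equation. To our knowledge, no counterexample to this expectation has been published.

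We give one, and we determine where the expectation becomes correct. Let $D=(-\frac12,\frac12)^d$ with $d\ge2$, and consider on $\mathbb R^d$ the equation
$$
i\partial_tu=-\Delta u+1_D\big(V(t,x)u+g_I(u)\big),\qquad g_I(u)=\frac{|u|^2}{I+|u|^2}\,u,\qquad u(0)=f. \tag{1.1}
$$
This is a standard model of a saturable medium. For $d=2$ it describes a light beam, with $t$ the distance travelled and $V$ determined by the refractive index. The real potential $V$ and the intensity $I\geq1$ are unknown, and $V(t,\cdot)$ is bounded in $L^r$. The task is to learn $f\mapsto u(1)|_D$.

**Lower bounds.** If $r<d/2$, accuracy $\epsilon$ requires at least $\exp(c\epsilon^{-1/\kappa})$ samples, for some $\kappa>0$. This holds in both settings of [9]: in the mean under Gaussian inputs, and uniformly over smoothness classes. It remains true if the whole output function is observed to any positive precision.

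**Upper bounds.** If $r>d/2$, then $\epsilon^{-d-o(1)}$ random samples suffice. The inputs need no smoothness, and their distribution need not have compact support. The exponent does not deteriorate as $r\downarrow d/2$.

In three dimensions, therefore, an $L^2$ bound on the potential gives polynomial data complexity and an $L^1$ bound gives the curse. The threshold is the exponent for which the scaling $V\mapsto\ell^{-2}V(t/\ell^2,x/\ell)$ preserves the norm.

Several ideas are borrowed. That waves can perform the operations of a neural network is familiar from analog computing [8]. We use the factorization of unitaries into two-mode rotations [16] and resonant quantum control [6]. Programming a supercritical equation at small scales is an idea of Tao [21]. In learning theory, $\ell^1$ bounds on weights give width-independent estimates [2], whereas spectral bounds need not [23]; this contrast underlies both theorems. The topological lemma is Siegel's [19], and the nonlinear interpolation argument follows Tartar [22].

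### 1.1 Outline

Section 2 states the lower bounds and reduces them to one construction. Section 3 treats the upper bounds, and Section 4 lists what remains open. Appendices A and B carry out the construction. Appendix C proves the estimates used in Section 3.

## 2 Lower data complexity bounds

### 2.1 The class of operators

Functions are complex-valued unless stated otherwise, and elements of $L^2(D)$ are extended by zero. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$, with the inner product linear in its first argument. The map $g_I$ is $2$-Lipschitz, and $g_I(au)=a\,g_{I/|a|^2}(u)$ for complex $a\ne0$.

Fix $R>0$ and $0<r\le\infty$. A potential is *admissible* if it is real, bounded and measurable on $(0,1)\times D$, and $\|V(t)\|_{L^r}\le R$ for all $t$. Equation (1.1) then has a unique mild solution, and $\|u(t)\|=\|f\|$. Put
$$
\mathcal G_{V,I}(f)=u(1)|_D,\q\mathcal F_{V,I}(f)=\operatorname{Re}\int_Du(1,x)\,dx .
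$$
Let $\mathsf G_r$ and $\mathsf F_r$ be the classes of these maps on $L^2(D)$, for admissible $V$ and $I\ge1$.

The propagator of $-\Delta+V(t)$ is unitary. So if $\tilde u$ solves (1.1) up to a residual $\mathrm{Res}$, Gronwall's lemma gives, for $0\le t_0\le t_1\le1$,
$$
\|u(t_1)-\tilde u(t_1)\|\le e^2\Big(\|u(t_0)-\tilde u(t_0)\|+\int_{t_0}^{t_1}\|\mathrm{Res}\|\,dt\Big). \tag{2.1}
$$
In particular,
$$
\|\mathcal G_{V,I}(f)-\mathcal G_{V',I}(f')\|\le e^2\big(\|f-f'\|+\|V-V'\|_\infty\|f'\|\big). \tag{2.2}
$$

### 2.2 Notions of $n$-widths

Let $\mathsf U$ be a class of functionals in a normed space $X$. Each of the following quantities is the smallest worst-case error in $X$ that an arbitrary decoder can achieve from the stated data:

- the *sampling width* $s_n(\mathsf U)_X$, from values at $n$ fixed inputs of our choice;
- the *continuous width* $d_n(\mathsf U)_X$, from the value of a continuous map $\mathsf U\to\mathbb R^n$ of our choice;
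- the *entropy number* $e_n(\mathsf U)_X$, from any $n$ bits.

The last quantity also bounds adaptive procedures that record $n$ bits in total.

For operators, put $\|\mathcal G\|_{L^1_\mu}=\mathbb E_{f\sim\mu}\|\mathcal G(f)\|_{L^1(D)}$. Let $s_n^\delta(\mathsf G_r)_{L^1_\mu}$ be the sampling width when the decoder receives $n$ entire output functions, each with an arbitrary error of $L^2$-norm at most $\delta$.

### 2.3 Bounds for supercritical potentials

Let $\mu$ be a centered Gaussian measure on real $L^2(D)$. Assume that, for some $\alpha,c_0>0$,
$$
\mathbb E\langle f,\varphi\rangle^2\ge c_0\|\nabla\varphi\|^{-2\alpha}\quad\text{for all real }\varphi\in C_c^\infty(D)\text{ with }\|\varphi\|=1. \tag{2.3}
$$
By Jensen's inequality, this holds for the Matérn covariances $c(1-\Delta)^{-\alpha}$, $\alpha>d/2$, with Dirichlet, Neumann or periodic conditions. Let $\mathcal K$ be any compact set of real inputs with $\mu(\mathcal K)\ge7/8$. For suitable $c$ and $\alpha$, the $L^2$-closure of the unit ball of $C^s(\bar D)$ qualifies, for any $s>0$.

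**Theorem 2.1.** *Let $0<r<d/2$, and put*
$$
\sigma=\frac dr-2,\qquad \kappa=28+\Big(\alpha+\frac d2\Big)\Big(1+\frac4\sigma\Big).
$$
*There is $c>0$ such that the following hold for all $n\ge2$.*

*(a) For $X=C(\mathcal K)$ and for $X=L^p_\mu$ with $1\le p<\infty$,*
$$
\min\{s_n(\mathsf F_r)_X,\ d_n(\mathsf F_r)_X,\ e_n(\mathsf F_r)_X\}\ge c(\log n)^{-\kappa}.
$$

*(b) For every $\delta>0$, $\ s_n^\delta(\mathsf G_r)_{L^1_\mu}\ge c(\log n)^{-\kappa}$.*

**Remark 2.2.** For Matérn measures the logarithmic order is correct. There are $n$-point sets with $\mathbb E\min_j\|f-f_j\|\le C(\log n)^{-\kappa'}$ for some $\kappa'>0$ [13]. By (2.2), nearest-neighbor prediction attains this rate in $L^1_\mu$.

A logarithmic lower bound for $d_n$ in $L^p_\mu$ was left open for $C^k$ balls in [9, Remark 2.13]. Part (a) gives one for a small subclass of a Lipschitz ball.

The theorem also limits model size. Let $\Sigma_m$ be the class of FNOs in [9, Section 3], with size parameters at most $m$ and weights at most $e^m$.

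**Corollary 2.3.** *For $r<d/2$ and large $m$,*
$$
\sup_{\mathcal G\in\mathsf G_r}\ \inf_{\Psi\in\Sigma_m}\|\operatorname{Re}\mathcal G-\Psi\|_{C(\mathcal K;L^2(D))}\ge c(\log m)^{-\kappa}.
$$

*Proof.* By [9, Corollary 3.10], the logarithm of the $\epsilon$-covering number of $\Sigma_m$ in this norm is at most $Cm^7\log(m/\epsilon)$. Hence the left side is at least $e_n(\mathsf F_r)_{C(\mathcal K)}-1/m$ for some $n\le Cm^8$. ∎

### 2.4 Overview of the proof of Theorem 2.1

A shrinking potential well captures $N+1$ features of the input and carries them to an arbitrarily small length scale. Since $r<d/2$, potentials at that scale cost almost nothing in $L^r$. We use them to build a device with exponentially many modes, which reads one entry of a table of length $2^N$. An expanding well then returns the answer to the macroscopic scale.

The difficulty is that (2.2) forbids any substantial amplification. The answer must have size $N^{-\kappa}$, although the signal is spread over $2^N$ modes along the way. Interference between the modes makes this possible.

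**Proposition 2.4.** *Under the hypotheses of Theorem 2.1, let $N$ be even and sufficiently large. Index the coordinates of $\theta\in[-1,1]^M$, $M=2^N$, by $w\in\{0,1\}^N$. There exist*

- *disjoint Borel sets $\Omega_w\subset\mathcal K$ with $\mu(\Omega_w)\le1/M$ and $\sum_w\mu(\Omega_w)\ge1/4$,*
- *a function $\chi\in L^2(D)$ with $\gamma:=\int_D\chi\ge N^{-\kappa}$,*
- *a continuous function $(\theta,f)\mapsto T_\theta(f)\in\mathbb C$,*

*with the following properties.*

*(i) If $f\in\Omega_w$ and $\theta_w=\pm1$, then $|T_\theta(f)-\frac{1+\theta_w}2|\le\frac1{10}$.*

*(ii) Let $\mathcal K'\subset L^2(D)$ be compact and $\eta>0$. There are $I\ge1$, admissible potentials $V_\theta$ depending continuously on $\theta$ in $L^\infty$, and a map $\mathcal G_*$ such that*
$$
\|\mathcal G_{V_\theta,I}(f)-\mathcal G_*(f)-T_\theta(f)\chi\|\le\eta\qquad\text{for all }\theta\text{ and all }f\in\mathcal K'.
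$$

The proof is in Appendix B. The next lemma is contained in [19, proof of Proposition 2].

**Lemma 2.5.** *Let $k<M$ and let $\mathsf E:[-1,1]^M\to\mathbb R^k$ be continuous. There is $\theta$ with $\mathsf E(\theta)=\mathsf E(-\theta)$ and with at most $k$ coordinates different from $\pm1$.*

*Proof.* For $a\in S^k$, let $p_a$ be the polynomial with coefficient vector $a$. It has at most $k$ zeros. By compactness, the $(k+1)$-st smallest of $|p_a(1)|,\dots,|p_a(M)|$ is at least some $t_0>0$ for all $a$. Clipping the numbers $p_a(j)/t_0$ to $[-1,1]$ defines an odd continuous map $S^k\to[-1,1]^M$. Apply the Borsuk–Ulam theorem to its composition with $\mathsf E$. ∎

*Proof of Theorem 2.1.* Take the smallest $N$ allowed in Proposition 2.4 with $M\ge128n$. Then $\gamma\ge c(\log n)^{-\kappa}$. Apply (ii) with $\mathcal K'\supset\mathcal K$ and $\eta\le\gamma/10$, and write $\mathcal F_\theta=\mathcal F_{V_\theta,I}$.

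If $\theta_w\theta'_w=-1$, then $|\mathcal F_\theta-\mathcal F_{\theta'}|\ge\gamma/2$ on $\Omega_w$. For every $X$ in the theorem, it follows that
$$
\|\mathcal F_\theta-\mathcal F_{\theta'}\|_X\ge\frac\gamma2\sum_{w:\ \theta_w\theta'_w=-1}\mu(\Omega_w). \tag{2.4}
$$

By (2.2), point values and continuous encodings of $\mathcal F_\theta$ are continuous in $\theta$. Lemma 2.5 gives $\theta$ for which $\mathcal F_\theta$ and $\mathcal F_{-\theta}$ have the same data. For this pair, the sum in (2.4) is at least $\frac14-\frac nM\ge\frac18$. Thus $s_n,d_n\ge\gamma/32$.

Next fix $\theta\in\{\pm1\}^M$ and draw $\theta'$ uniformly from $\{\pm1\}^M$. The sum in (2.4) has mean at least $1/8$, and $\sum_w\mu(\Omega_w)^2\le1/M$. By Hoeffding's inequality, it is at most $1/16$ with probability at most $e^{-M/128}\le e^{-n}$. Greedy selection therefore gives more than $2^n$ functionals at mutual distances exceeding $\gamma/32$. Thus $e_n\ge\gamma/64$.

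For (b), include the sample points $f_1,\dots,f_n$ in $\mathcal K'$ and require also $\eta\le\delta$. Apply Lemma 2.5 to $\theta\mapsto(T_\theta(f_j))_j\in\mathbb R^{2n}$. The data $\mathcal G_*(f_j)+T_\theta(f_j)\chi$ are then consistent with both $V_\theta$ and $V_{-\theta}$. By (2.4), the two operators are at least $\gamma/16$ apart. ∎

## 3 Upper data complexity bounds

In [9], data efficiency is deduced from approximation by small models on a compact input set. Here we deduce it from the dispersive estimate, and no compact set is needed.

**Theorem 3.1.** *Let $r>d/2$ and $\beta<1/d$. There is $C=C(d,r,R,\beta)$ with the following property. Let $\mu$ be any Borel probability measure on $L^2(D)$ with $m_\mu^2=\mathbb E\|f\|^2<\infty$, and draw $f_1,\dots,f_n$ independently from $\mu$. Then*
$$
\mathbb E\sup_{\mathcal G,\mathcal G'\in\mathsf G_r}\Big(\|\mathcal G-\mathcal G'\|_{L^1_\mu}-\frac1n\sum_{j=1}^n\|\mathcal G(f_j)-\mathcal G'(f_j)\|_{L^1(D)}\Big)\le Cm_\mu n^{-\beta}.
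$$
*The same holds for $\mathsf F_r$, with absolute values in place of $L^1(D)$-norms. In particular,*
$$
s_n(\mathsf F_r)_{L^1_\mu}\le Cm_\mu n^{-\beta},\qquad s_n^\delta(\mathsf G_r)_{L^1_\mu}\le Cm_\mu n^{-\beta}+2\delta .
$$

The decoder may return any member of the class that is consistent with the data.

**Remark 3.2.** Proposition 3.4 below implies $\|\mathcal G(f)\|_{L^p(D)}\le C\|f\|$ for some $p>2$. If $\mu$ has a finite $p$-th moment, Hölder's inequality then gives an algebraic rate in the norm of $L^2_\mu(L^2(D))$ used in [9].

### 3.1 Outline of the proof of Theorem 3.1

We regard the $n$ solutions as one solution with values in $\mathbb C^n$, on which $g_I$ acts coordinatewise. Assume $n\ge2$, and write
$$
|z|^2=\frac1n\sum_j|z_j|^2,\qquad \omega(K)=\mathbb E\sup_{z\in K}\frac1n\operatorname{Re}\sum_j\bar\zeta_jz_j ,
$$
where the real and imaginary parts of the $\zeta_j$ are independent standard normal variables.

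We use the following facts about the Gaussian width $\omega$ [12]. It is unchanged by taking closed convex hulls, and the unit ball has width at most $\sqrt2$. An $L$-Lipschitz map increases it by at most a factor $L$. For subsets $K_1,\dots,K_k$ of the unit ball,
$$
\omega\Big(\bigcup_lK_l\Big)\le\max_l\omega(K_l)+\sqrt{2\log k/n}. \tag{3.1}
$$

Fix inputs $f_1,\dots,f_n$ with $m^2=\frac1n\sum_j\|f_j\|^2>0$. The first step constructs a norm on $\mathbb C^n$ that has a narrow unit ball and is compatible with the nonlinearity.

**Lemma 3.3.** *There is a complex norm $\|\cdot\|_K\ge|\cdot|$ on $\mathbb C^n$, with unit ball $K$, such that for all $I>0$, $z\in\mathbb C^n$ and $\varphi\in L^2(D)$,*
$$
\omega(K)\le C\sqrt{\log n/n},\qquad \|g_I(z)\|_K\le4\|z\|_K,\qquad \big\|(\langle f_j,\varphi\rangle)_j\big\|_K\le m\|\varphi\|.
$$

The Schrödinger group is unitary for $|\cdot|$. Its $L^1\to L^\infty$ estimate holds for every norm on $\mathbb C^n$, but has a nonintegrable singularity in time. Interpolating between these two facts gives the second step.

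**Proposition 3.4.** *Let $d/2<r<\infty$, $p=2r/(r-1)$ and $1/r<\vartheta<2/d$. For every $\mathcal G\in\mathsf G_r$ and $\lambda>0$, the field $(\mathcal G(f_j))_j:D\to\mathbb C^n$ can be written as $Y_0+Y_1$ with*
$$
\big\|\,|Y_0|\,\big\|_{L^p}+\lambda\,\big\|\,\|Y_1\|_K\big\|_{L^p}\le Cm\lambda^\vartheta,\qquad C=C(d,r,R,\vartheta).
$$

Both statements are proved in Appendix C.

*Proof of Theorem 3.1.* Since $|D|=1$, we may assume $r<\infty$. Choose $\vartheta>2\beta$ as in Proposition 3.4, and put $\lambda=\sqrt{\log n/n}$. Let $K^+$ be the image of $K$ under the coordinatewise modulus. Then $0\in K^+$ and $\omega(K^+)\le C\lambda$.

Apply the proposition to $\mathcal G$ and $\mathcal G'$, subtract, take moduli and integrate over $D$. The loss vector $\big(\|\mathcal G(f_j)-\mathcal G'(f_j)\|_{L^1}\big)_j$ lies within distance $Cm\lambda^\vartheta$ of
$$
Cm\lambda^{\vartheta-1}\,\overline{\operatorname{conv}}\,K^+ .
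$$
Hence the set of all loss vectors has Gaussian width at most $Cm\lambda^\vartheta$. For $\mathsf F_r$, integrate first and then apply the $1$-Lipschitz map $z\mapsto(|\operatorname{Re}z_j|)_j$.

By symmetrization, the expected supremum in the theorem is at most $\sqrt{2\pi}$ times the expected Gaussian width of the loss vectors [2, 12]. The suprema are measurable, because the classes are uniformly Lipschitz on a separable space. Finally, $\mathbb Em\le m_\mu$ and $\lambda^\vartheta\le Cn^{-\beta}$. ∎

## 4 Conclusion

The curse of data complexity occurs for a local, conservative and uniformly stable equation. For (1.1), it is present when the bound on the potential is supercritical and absent when the bound is subcritical. The nonlinearity is essential: without it, each functional is linear with norm at most one and can be learned at the rate $n^{-1/2}$.

We have not settled the endpoint $r=d/2$, and we do not claim that the exponents $\kappa$ and $1/d$ are optimal. The lower bound uses time-dependent potentials and arbitrarily large $I$. Static potentials, a fixed value of $I$, and function-valued samples with $\delta=0$ remain open.

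## Appendix A. Lower bounds: a circuit in finite dimension

Fix a spherical square well $U_0$ for which $-\Delta+U_0$ has exactly one negative eigenvalue, counted with multiplicity. After a dilation, this eigenvalue is $-1$. Let $\psi>0$ be the normalized eigenfunction, and put
$$
q(s)=\int_{\mathbb R^d}\frac{\psi^2}{1+s^2\psi^2}\,dy .
$$
This function decreases from $1$ to $0$ and satisfies $s|q'(s)|\le\frac12$. Since $\psi$ decays exponentially, $q(s)\le s^{-3/2}\int\psi^{1/2}\le Cs^{-3/2}$.

A *gate* on $\mathbb C^k$ with thresholds $b_j\ge0$ is the map
$$
z_j\mapsto e^{iq(|z_j|/b_j)/8}z_j,\qquad j=1,\dots,k,
$$
where $b_j=0$ means that $z_j$ is unchanged. A *circuit* is a finite composition of gates and of linear contractions between Euclidean spaces. A map $\Phi$ *has gain* $a>0$ if $a\Phi$ is a circuit.

Rescaling a coordinate only changes a threshold. We may therefore use weighted Euclidean norms. For the same reason, if $\Phi$ is a circuit then so is $z\mapsto a\Phi(z/a)$. Consequently gains multiply under composition. A linear map $L$ has gain $1/\|L\|$.

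**Lemma A.1.** *For each integer $Q\ge2$ there is a $CQ^3$-Lipschitz map $S_Q:\mathbb C\to\mathbb C$ with*
$$
\big|S_Q(z)-z/|z|\big|\le C/Q\qquad\text{for }1/Q\le|z|\le Q .
$$
*Applied coordinatewise in any dimension, it has gain $cQ^{-3}$ and uses one gate.*

*Proof.* Put $h=\frac12(e^{iq/8}-1)$ and $h_0=\int_0^\infty h$. Then $\operatorname{Im}h_0>0$. Define
$$
S_Q(z)=\frac{z}{h_0Q^2}\sum_{j=1}^{Q^5}h\big(j|z|/Q^2\big).
$$
This is $z/(h_0|z|)$ times a Riemann sum for $h_0$. In the stated range, the mesh is at most $1/Q$ and the upper limit is at least $Q^2$. The error bound follows, since $h$ has bounded variation and $|h(s)|\le Cs^{-3/2}$. The Lipschitz bound follows from $|h|+s|h'|\le1$.

To realize $S_Q$, split $z$ isometrically into $2Q^5$ equal parts. Give half of them the thresholds $Q^2/(j\sqrt{2Q^5})$, $j=1,\dots,Q^5$, and give the others threshold $0$. Recombine the two halves with weights $\pm(2Q^5)^{-1/2}$. The result is $h_0Q^{-3}S_Q(z)$. ∎

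For $w\in\{0,1\}^N$, let $\Xi_w$ be the set of $\xi\in\mathbb R^{N+1}$ satisfying
$$
\xi_0>0,\qquad \operatorname{sgn}\xi_j=(-1)^{w_j}\ \ (1\le j\le N),\qquad N^{-2}\le|\xi_j|\le N\ \ (0\le j\le N).
$$

**Lemma A.2.** *For large even $N$ there are maps $\Phi_\theta:\mathbb C^{N+1}\to\mathbb C$, $\theta\in[-1,1]^M$, with gain $N^{-27}$ and three gates, such that*
$$
\big|\Phi_\theta(z)-\tfrac{1+\theta_w}2\big|\le\tfrac1{10}\qquad\text{if }\operatorname{dist}(z,\Xi_w)\le N^{-6}\text{ and }\theta_w=\pm1 .
$$
*The parameter $\theta$ enters only through one diagonal contraction, whose entries lie in $[0,1]$ and are continuous in $\theta$.*

*Proof.* Let $Q=N^4$. Sums over $x\in\{0,1\}^N$ in norms are normalized by $2^{-N}$.

*First gate.* Put $s_j=S_Q(z_j)$. Then $s_0=1+O(N^{-4})$ and $\frac12(s_0-s_j)=w_j+O(N^{-4})$.

*Second gate.* For $x\in\{0,1\}^N$ and $0\le l\le N$, put
$$
y_l(x)=S_Q\Big(\sum_{j=1}^Nx_j\frac{s_0-s_j}2-\big(l-\tfrac12\big)s_0\Big).
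$$
The linear map inside has norm $O(N^{3/2})$, and $y_l(x)=\operatorname{sgn}(x\cdot w-l+\frac12)+O(N^{-3})$. Since $N$ is even,
$$
\sum_{l=0}^N(-1)^l\operatorname{sgn}\big(t-l+\tfrac12\big)=(-1)^t,\qquad t=0,\dots,N .
$$
So $y=\sum_l(-1)^ly_l$ equals the character $\chi_w(x)=(-1)^{x\cdot w}$ up to $O(N^{-2})$. Also $y_0=1+O(N^{-3})$. The map $(y_l)_l\mapsto(y,y_0)$ has norm $O(N^{1/2})$.

*Third gate.* The characters form an orthonormal basis. Hence $\Theta\chi_{w'}=\frac{1-\theta_{w'}}2\chi_{w'}$ defines a contraction $\Theta$, diagonal in that basis. Put
$$
\Phi_\theta(z)=2^{-N-1}\sum_x\sum_\pm S_{Q_0}\big(\tfrac12y_0(x)\pm(\Theta y)(x)\big),
$$
where $Q_0$ is a constant.

Suppose first that $y=\chi_w$ and $y_0=1$ exactly. If $\theta_w=1$, both arguments equal $\frac12$, and their signs average to $1$. If $\theta_w=-1$, they equal $\frac32$ and $-\frac12$, and their signs average to $0$. By Lemma A.1 and the Cauchy–Schwarz inequality, the actual error is at most $C/Q_0+CQ_0^3N^{-2}$. Choose $Q_0$ large, and then $N$ large.

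The total gain is at least $cQ^{-6}N^{-2}\ge N^{-27}$. ∎

## Appendix B. Lower bounds: realizing the circuit by a potential

### B.1 Spectral facts

Let $H=-\Delta+U$, with $U$ real, bounded and compactly supported. We use the following results from [17, Sections XIII.3, XIII.8, XIII.11–13, and Theorem X.30].

**(S1)** $H$ has no positive eigenvalues and finitely many negative ones. The corresponding eigenfunctions decay exponentially. The lowest negative eigenvalue is simple and has a positive eigenfunction.

**(S2)** Let $P$ project onto the span of all eigenfunctions. The strong limit
$$
\mathcal W=\lim_{s\to\infty}e^{-is\Delta}e^{-isH}(1-P)
$$
exists and maps the range of $1-P$ unitarily onto $L^2$. Moreover, $e^{\pm isH}(1-P)v\to0$ in $L^2_{\rm loc}$.

**(S3)** The operator $-\Delta+2|x|^{-2}$ is essentially self-adjoint on $C_c^\infty(\mathbb R^d\setminus\{0\})$.

Call a bounded subset of $L^2$ *nonconcentrating* if $\int_{|u|>A}|u|^2\to0$ uniformly on it as $A\to\infty$. On such a set, $\|g_I(u)\|\to0$ uniformly as $I\to\infty$. Compact sets are nonconcentrating, and so are sums of two nonconcentrating sets. So is each orbit $\{e^{isH}v:s\in\mathbb R\}$: approximate $v$ by an element of $H^1$, and use conservation of energy and the Sobolev inequality.

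For $\ell>0$ we write $v^\ell(x)=\ell^{-d/2}v(x/\ell)$.

### B.2 A shrinking well

Let $\mathbb B$ be the open unit ball, and put
$$
\rho=N^{-4/\sigma},\qquad H_E=-\Delta-E1_{\mathbb B},\qquad E\in[N^3,2N^3].
$$
Choose $E$ so that $0$ is not an eigenvalue. This excludes only countably many values, because null eigenfunctions for different $E$ are nonzero and orthogonal in $L^2(\mathbb B)$.

Let $P$ project onto the finite-dimensional space $\mathcal E$ of bound states of $H_E$. For $\varphi\in C_c^\infty(\mathbb B)$ we have $(H_E+E)^k\varphi=(-\Delta)^k\varphi$. Since $H_E\ge0$ on $\mathcal E^\perp$,
$$
\|(1-P)\varphi\|\le E^{-k}\|\Delta^k\varphi\|. \tag{B.1}
$$

For $0\le t<\frac14$, put $\ell(t)=\rho(1-4t)$ and $s(t)=\int_0^t\ell^{-2}$. Define unitary operators
$$
\mathcal Tf(y)=\rho^{d/2}e^{i\rho^2|y|^2}f(\rho y),\qquad \mathcal L(t)f=\Big(e^{-i\rho\ell(t)|y|^2}e^{-is(t)H_E}\mathcal Tf\Big)^{\ell(t)}.
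$$
This is the pseudo-conformal transformation. Differentiation, using $\ddot\ell=0$, shows that $\mathcal L(t)$ is the propagator of the linear Schrödinger equation with potential
$$
V_{\rm in}(t,x)=-E\ell(t)^{-2}1_{|x|<\ell(t)},\qquad \|V_{\rm in}(t)\|_{L^r}\le CE\rho^\sigma\le C/N . \tag{B.2}
$$
With $-\Delta$ in place of $H_E$, the same formula gives $e^{it\Delta}$.

Let $t_\varepsilon$ be the time at which $\ell=\varepsilon$, and put $s_\varepsilon=s(t_\varepsilon)$. As $\varepsilon\to0$, we have $t_\varepsilon\to\frac14$ and $s_\varepsilon\to\infty$. By (S2),
$$
\mathcal L(t_\varepsilon)f=\big(e^{-is_\varepsilon H_E}P\mathcal Tf\big)^\varepsilon+\mathcal Bf+o(1),\qquad \mathcal B=e^{i\Delta/4}\mathcal T^{-1}\mathcal W\mathcal T . \tag{B.3}
$$
Here $\mathcal B\mathcal B^*=1$ and $P\mathcal T\mathcal B^*=0$.

### B.3 Running a circuit at a small scale

**Lemma B.1.** *Let $N$ be large, and let $e\in\mathcal E$ be a unit vector. Let $\Gamma_\theta:\mathcal E\to\mathbb C$ be circuits with three gates that depend on $\theta$ as in Lemma A.2. For every compact $\mathcal K'\subset L^2(D)$ and $\eta>0$, there are $I$, $V_\theta$ and $\mathcal G_*$ as in Proposition 2.4(ii) with*
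$$
\big\|\mathcal G_{V_\theta,I}(f)-\mathcal G_*(f)-\Gamma_\theta(P\mathcal Tf)\,\overline{\mathcal T^{-1}e}\big\|_{L^2(D)}\le\eta
$$
*for all $\theta$ and all $f\in\mathcal K'$.*

*Proof.* Assume $\eta<1/8$, and let $A=1+\max_{\mathcal K'}\|f\|$. It suffices to obtain error $O(\eta)$ with a constant depending only on $A$. The length $\varepsilon$ is chosen last, and $o(1)$ refers to $\varepsilon\to0$.

**Step 1: The wells.** By inserting identity maps, we may assume that the circuit begins with a unitary map and that each gate is followed by a contraction. Give the target space of each contraction its own block of coordinates. Number all these coordinates $1,\dots,K$. Let $b_k$ be their thresholds, chosen arbitrarily where no gate acts.

Choose $J\ge1$ with $\|g_J(v)\|\le\eta$ for all $v\in\mathcal E$ of norm at most $A$. Put $a_k=(J/b_k^2)^{1/d}$. After a perturbation of the thresholds, they are all positive, and the numbers $-a_k^2$ are distinct and outside the spectrum of $H_E$. We take the perturbation so small that $\Gamma_\theta$ changes by at most $\eta$ on the ball of radius $A$.

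Choose $a_0$ with $a_0^2>3\max(E,a_1^2,\dots,a_K^2)$, and define $b_0$ by the same formula. For points $y_0,\dots,y_K$, set
$$
U=-E1_{\mathbb B}+\sum_{k=0}^Ka_k^2U_0\big(a_k(\cdot-y_k)\big),\qquad H=-\Delta+U,\qquad \psi_k=a_k^{d/2}\psi\big(a_k(\cdot-y_k)\big).
$$
The definition of $q$ gives
$$
n_k(z):=\langle g_J(z\psi_k),\psi_k\rangle=\big(1-q(|z|/b_k)\big)z .
$$

Fix $\lambda_*<0$ above all negative eigenvalues of the separate wells. Let the mutual distances of $0,y_0,\dots,y_K$ tend to infinity. The eigenvalues of $H$ below $\lambda_*$, and their spectral subspaces, then approach those of the separate wells.

To see this, note first that the separate eigenfunctions become orthonormal approximate eigenfunctions of $H$. Conversely, let $H\Psi=\lambda\Psi$ with $\|\Psi\|=1$ and $\lambda\le\lambda_*$, and denote the wells by $U^{(j)}$. Then $\Psi=\sum_j\varphi_j$, where $\varphi_j=-(-\Delta-\lambda)^{-1}U^{(j)}\Psi$. Exponential decay of the resolvent kernel gives
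$$
(-\Delta+U^{(j)}-\lambda)\varphi_j=-U^{(j)}\sum_{l\ne j}\varphi_l\longrightarrow0 .
$$
So $\Psi$ approaches the span of the separate eigenfunctions, and there are no additional eigenvalues.

Fix the distances so large that the following hold for a real orthonormal eigenbasis $\Psi_0,\dots,\Psi_{K'}$ of this part of the spectrum, with eigenvalues $\lambda_l$.

- The eigenvalues $\lambda_0,\dots,\lambda_K$ are simple, $\Psi_0>0$, and $\lambda_0<2\min_{l\ge1}\lambda_l$.
- The $\Psi_l$ with $l>K$ span the range of an isometry $\iota:\mathcal E\to L^2$ with $\|\iota-\mathrm{id}\|\le\eta$.
- For all $c\in\mathbb C^{K'+1}$ with $|c|\le A$,
$$
\Big\|g_J\Big(\sum_lc_l\Psi_l\Big)-\sum_{k\le K}g_J(c_k\Psi_k)\Big\|+\sum_{k\le K}\big|\langle g_J(c_k\Psi_k),\Psi_k\rangle-n_k(c_k)\big|\le2\eta. \tag{B.4}
$$

The last property holds because $\Psi_k-\psi_k\to0$, the functions from different wells become disjointly supported up to small $L^2$ errors, and $g_J$ is Lipschitz. Put $n_l=0$ for $l>K$.

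Since $\Psi_0>0$, the products $\Psi_0\Psi_l$ are linearly independent. Choose real $W_j\in C_c^\infty$ with
$$
\langle W_j\Psi_0,\Psi_l\rangle=\delta_{jl},\qquad 1\le j,l\le K'. \tag{B.5}
$$

**Step 2: The controls.** Let $\tau_\varepsilon=1-2t_\varepsilon$, so that $\tau_\varepsilon\to\frac12$. Restrict $\varepsilon$ to a sequence tending to zero along which
$$
e^{-is_\varepsilon H_E}|_{\mathcal E}\to\mathcal U,\qquad e^{-i\lambda_l\tau_\varepsilon/\varepsilon^2}\to\omega_l .
$$
Consider the norm-preserving system
$$
i\dot c_0=\sum_{j\ge1}\bar\beta_j(t)c_j+n_0(c_0),\qquad i\dot c_j=\beta_j(t)c_0+n_j(c_j)\quad(j\ge1), \tag{B.6}
$$
with $\sum_lc_l(0)\Psi_l=\iota\,\mathcal UP\mathcal Tf$. We construct piecewise constant controls $\beta_j$, independent of $f$ and continuous in $\theta$, such that
$$
v_*:=\sum_l\omega_lc_l(\tfrac12)\Psi_l\quad\text{satisfies}\quad Pv_*=\Gamma_\theta(P\mathcal Tf)\,\overline{\mathcal Ue}+O(\eta). \tag{B.7}
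$$

Without the terms $n_l$, constant complex values of $\beta_j$ generate $SU(2)$ on the coordinates $(0,j)$. Every element of $SU(K'+1)$ is a finite product of such rotations. By making the controls large, we perform all the rotations needed below in total time at most $\eta$. The terms $n_l$ then cause an error $O(\eta)$ during the rotations, by the analogue of (2.1) for (B.6).

A contraction $L$ is performed by a unitary map sending
$$
(z,0)\mapsto\big((1-L^*L)^{1/2}z,\ Lz\big),
$$
from the current block to the next, empty block. We correct its determinant by a phase on the empty coordinate $0$.

For the diagonal contraction, this unitary map is a product of planar rotations whose angles are continuous in $\theta$. Each is conjugate, by a fixed unitary map, to a rotation in the coordinates $(0,1)$. So $\theta$ affects only the amplitudes of certain controls, and does so continuously.

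A gate is performed by setting all controls to zero for time $\frac18$. The extra phase $e^{-i/8}$ is removed by the next contraction. Meanwhile empty blocks stay empty, and used blocks do not interact with the others. The whole circuit takes time less than $\frac12$.

The first unitary map also undoes $\iota\,\mathcal U$, and it empties the coordinates $l>K$. A final unitary map writes into these coordinates the output times $\big(\bar\omega_l\langle\iota\overline{\mathcal Ue},\Psi_l\rangle\big)_{l>K}$. They remain constant afterwards. The other modes are orthogonal to $\iota\mathcal E$, so $P$ has norm at most $\eta$ on their span. This proves (B.7).

**Step 3: The potential.** Put $I=J\varepsilon^{-d}$. For $0\le t\le t_\varepsilon$, let $V_\theta(t)=V_\theta(1-t)=V_{\rm in}(t)$. For $0<t<\tau_\varepsilon$, let
$$
V_\theta(t_\varepsilon+t,x)=\varepsilon^{-2}U(x/\varepsilon)+W(t,x/\varepsilon)+2|x|^{-2}1_{\sqrt\varepsilon<|x|<\rho},
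$$
where
$$
W(t,y)=2\operatorname{Re}\sum_{j\ge1}\beta_j(t)e^{-i(\lambda_j-\lambda_0)t/\varepsilon^2}W_j(y).
$$
The third term is a barrier that keeps the uncaptured wave away from the wells.

The first two terms have $L^r$-norms tending to zero, since $\sigma>0$. The barrier has norm at most $C\rho^\sigma$, since $2r<d$. Together with (B.2), this shows that $V_\theta$ is admissible for large $N$ and small $\varepsilon$. Its modulus of continuity in $\theta$, measured in $L^\infty$, is bounded independently of $\varepsilon$.

Fix $f$ and $\theta$, and let $u$ solve (1.1). Dominated convergence gives $\int_0^{t_\varepsilon}\|g_I(\mathcal L(t)f)\|\,dt\to0$. By (2.1) and (B.3),
$$
u(t_\varepsilon)=(\mathcal UP\mathcal Tf)^\varepsilon+\mathcal Bf+o(1). \tag{B.8}
$$

**Step 4: The middle interval.** Put $v(t)=\sum_lc_l(t)e^{-i\lambda_lt/\varepsilon^2}\Psi_l$. We claim that
$$
i\partial_tv-\varepsilon^{-2}Hv-Wv-g_J(v)=\sum_\nu e^{-i\nu t/\varepsilon^2}F_\nu(t)+O(\eta). \tag{B.9}
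$$
Here the sum is finite, and each $F_\nu$ is bounded in $L^2$, independent of $\varepsilon$, and orthogonal to $\ker(H-\nu)$.

To prove this, expand $Wv$ and project each term onto the eigenspace of its frequency $\nu$. The term $\beta_jc_lW_j\Psi_l$ has frequency $\nu=\lambda_l+\lambda_j-\lambda_0$.

- If $l=0$, then $\nu=\lambda_j$, and the projection is $\beta_jc_0\Psi_j$ by (B.5).
- If $l\ge1$, then $\nu>0$, and the projection vanishes by (S1).

The term $\bar\beta_jc_lW_j\Psi_l$ has frequency $\nu=\lambda_0+\lambda_l-\lambda_j<\min_{k\ge1}\lambda_k$. This is an eigenvalue only if $\lambda_l=\lambda_j$. In that case the projection is $\delta_{jl}\bar\beta_jc_j\Psi_0$.

By (B.4), we may replace $g_J(v)$ by $\sum_{k\le K}e^{-i\lambda_kt/\varepsilon^2}g_J(c_k\Psi_k)$. The projections of these terms are $n_k(c_k)\Psi_k$, up to a total error $O(\eta)$. By (B.6), all the projections cancel against $i\partial_tv-\varepsilon^{-2}Hv$. This proves (B.9).

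The space $(H-\nu)C_c^\infty$ is dense in $\ker(H-\nu)^\perp$. Choose $G_\nu\in C_c^\infty((0,1)\times\mathbb R^d)$ with
$$
\sum_\nu\int_0^1\|F_\nu-(H-\nu)G_\nu\|\,dt\le\eta ,
$$
and put $\tilde v=v+\varepsilon^2\sum_\nu e^{-i\nu t/\varepsilon^2}G_\nu$. With $\tilde v$ in place of $v$, the left side of (B.9) is $O(\eta)+o(1)$ in $L^1_tL^2$.

Next let $H_*=-\Delta+2|x|^{-2}1_{|x|<\rho}$ and $b(t)=e^{-itH_*}\mathcal Bf$. By (S3), $C_c^\infty(\mathbb R^d\setminus\{0\})$ is a core for $H_*$. Hence there is a polynomial $\tilde b(t)$ with coefficients in this core such that
$$
\|\tilde b-b\|+\|(i\partial_t-H_*)\tilde b\|\le\eta\quad\text{on }[0,1].
$$
Indeed, first approximate $\mathcal Bf$ by an element of $\operatorname{dom}H_*^2$, and then approximate its orbit in $C^1([0,1];\operatorname{dom}H_*)$.

We use $\tilde v^\varepsilon+\tilde b$ as an approximate solution of (1.1). Three observations control its residual.

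- For small $\varepsilon$, the potential $V_\theta$ equals that of $H_*$ on the support of $\tilde b$.
- The barrier applied to $\tilde v^\varepsilon$ has norm at most $2\varepsilon^{-1}\|\tilde v\,1_{|y|>\varepsilon^{-1/2}}\|$. This tends to zero by exponential decay.
- We have $1_Dg_I(\tilde v^\varepsilon+\tilde b)=(g_J(\tilde v))^\varepsilon+o(1)$. Indeed, $g_I(\tilde b)\to0$, and $\tilde v^\varepsilon\to0$ in $L^2$ outside every neighborhood of the origin.

The residual is therefore $O(\eta)+o(1)$ in $L^1_tL^2$. Writing $b_*=b(\frac12)$, we obtain from (2.1) and (B.8) that
$$
u(1-t_\varepsilon)=v_*^\varepsilon+b_*+O(\eta)+o(1). \tag{B.10}
$$

**Step 5: The expanding well.** Put
$$
h_\varepsilon=\mathcal B^*\bar b_*+\mathcal T^{-1}e^{is_\varepsilon H_E}\bar v_* .
$$
By time reversal, $t\mapsto\overline{\mathcal L(1-t)h_\varepsilon}$ solves the linear equation with potential $V_\theta$ on $[1-t_\varepsilon,1]$. By (B.3) and the definition of $\mathcal L$, its initial value is $v_*^\varepsilon+b_*+o(1)$.

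For fixed $t$, the family $\{\mathcal L(1-t)h_\varepsilon\}_\varepsilon$ is nonconcentrating. The nonlinear residual thus tends to zero in $L^1_tL^2$, by dominated convergence. So (2.1) and (B.10) give $u(1)=\bar h_\varepsilon+O(\eta)+o(1)$.

On $D$, the contribution of $(1-P)\bar v_*$ to $h_\varepsilon$ tends to zero by (S2). The contribution of $P\bar v_*$ tends to $\mathcal T^{-1}\mathcal U^*P\bar v_*$. By (B.7), we conclude that in $L^2(D)$,
$$
u(1)=\overline{\mathcal B^*\bar b_*}+\Gamma_\theta(P\mathcal Tf)\,\overline{\mathcal T^{-1}e}+O(\eta)+o(1).
$$
The first term is a bounded linear function of $f$ and is independent of $\theta$. Call it $\mathcal G_*(f)$.

We have proved the estimate for each fixed $(f,\theta)$. By (2.2) and Step 3, the error is equicontinuous in $(f,\theta)$ as $\varepsilon$ varies. Since $\mathcal K'\times[-1,1]^M$ is compact, one small $\varepsilon$ works for all $(f,\theta)$. ∎

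### B.4 Proof of Proposition 2.4

Choose nonnegative orthonormal functions $\varphi_0,\dots,\varphi_N\in C_c^\infty(\mathbb B)$ with disjoint supports, as translates of one bump dilated to width $c/N$. Every real unit vector in the span of the $\varphi_j^\rho$ has gradient of norm at most $CN/\rho$.

By (2.3), the covariance matrix $\Sigma$ of $(\langle f,\varphi_j^\rho\rangle)_j$ therefore satisfies $\Sigma\ge c(\rho/N)^{2\alpha}$. The vector
$$
\xi(f)=\Sigma^{-1/2}\big(\langle f,\varphi_j^\rho\rangle\big)_j
$$
is standard Gaussian. Put $\Omega_w=\{f\in\mathcal K:\xi(f)\in\Xi_w\}$. Then $\mu(\Omega_w)\le1/M$. The Gaussian measure of $\bigcup_w\Xi_w$ tends to $\frac12$, so $\sum_w\mu(\Omega_w)\ge\frac14$ for large $N$.

Since $\mathcal T\varphi_j^\rho=e^{i\rho^2|y|^2}\varphi_j$, estimate (B.1) gives, for every $k$,
$$
\|(1-P)\mathcal T\varphi_j^\rho\|\le C_k(N^2/E)^k\le C_kN^{-k}. \tag{B.11}
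$$
Define $L:\mathcal E\to\mathbb C^{N+1}$ by $Lv=\Sigma^{-1/2}\big(\langle v,\mathcal T\varphi_j^\rho\rangle\big)_j$. Then $\|L\|\le C(N/\rho)^\alpha$, which is a fixed power of $N$. Taking $k$ large in (B.11), we obtain for large $N$ that
$$
|LP\mathcal Tf-\xi(f)|\le N^{-6}\qquad\text{for all }f\in\mathcal K .
$$
By Lemma A.2, the function $T_\theta(f)=\Phi_\theta(LP\mathcal Tf)$ satisfies (i).

The map $\Gamma_\theta=a\,\Phi_\theta\circ L$ is a circuit for $a=cN^{-27}(\rho/N)^\alpha$. Again by (B.11),
$$
\|P\mathcal T1_D\|\ge|\langle\mathcal T1_D,P\mathcal T\varphi_0^\rho\rangle|\ge\int\varphi_0^\rho-C_kN^{-k}\ge c(\rho/N)^{d/2}.
$$
Put $e=P\mathcal T1_D/\|P\mathcal T1_D\|$ and $\chi=a\,\overline{\mathcal T^{-1}e}\,|_D$. Lemma B.1 gives (ii). Finally,
$$
\int_D\chi=a\|P\mathcal T1_D\|\ge cN^{-27}(\rho/N)^{\alpha+d/2}\ge N^{-\kappa}
$$
for large $N$. ∎

## Appendix C. Data-efficient upper bounds

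### C.1 Proof of Lemma 3.3

Let $K_0$ be the union of the ball $\{|z|\le n^{-1/2}\}$ and the set
$$
\big\{m^{-1}(\langle f_j,\varphi\rangle)_j:\ \|\varphi\|\le1\big\}.
$$
Both lie in the unit ball. The second has width at most $(mn)^{-1}\mathbb E\|\sum_j\bar\zeta_jf_j\|\le\sqrt{2/n}$. So $\omega(K_0)\le Cn^{-1/2}$. Define
$$
K_{k+1}=\operatorname{conv}\Big(K_0\cup\bigcup_{I>0}\tfrac14g_I(K_k)\Big),\qquad K=\overline{\bigcup_kK_k}.
$$
These sets increase, lie in the unit ball, and are invariant under multiplication by a common phase. Hence $K$ is the unit ball of a complex norm. We have $g_I(K)\subset4K$ for every $I$. The identity $g_I(az)=a\,g_{I/a^2}(z)$ for $a>0$ now gives $\|g_I(z)\|_K\le4\|z\|_K$.

It remains to bound the width. For $|z|\le1$,
$$
|g_I(z)-z|\le\sqrt I,\qquad |g_I(z)|\le n/I,\qquad |I\,\partial_Ig_I(z)|\le1 .
$$
Discretize $[n^{-1},n^{3/2}]$ with steps $n^{-1/2}$ in $\log I$. This gives at most $Cn$ maps such that each $g_I$ is within $Cn^{-1/2}$ of one of them on the unit ball. Each $\frac14g_I$ is $\frac12$-Lipschitz, so (3.1) yields
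$$
\omega(K_{k+1})\le\tfrac12\omega(K_k)+C\sqrt{\log n/n}.
$$
Iteration and monotone convergence complete the proof. ∎

### C.2 Proof of Proposition 3.4

Let $A_0=(\mathbb C^n,|\cdot|)$ and $A_1=(\mathbb C^n,\|\cdot\|_K)$. Write $A_s=[A_0,A_1]_s$ for the complex interpolation spaces. For $q\in\{p,p'\}$, put $Z^q=\big(L^q(D;A_0),L^q(D;A_1)\big)_{\vartheta,\infty}$, with norm
$$
\|Y\|_{Z^q}=\sup_{\lambda>0}\lambda^{-\vartheta}\inf_{Y=Y_0+Y_1}\big(\|Y_0\|_{L^q(A_0)}+\lambda\|Y_1\|_{L^q(A_1)}\big).
$$

We use three facts from [3, Theorems 5.1.2, 4.7.1 and 4.7.2].

- $[L^{q_0}(A_0),L^{q_1}(A_1)]_s=L^q(A_s)$, where $1/q=(1-s)/q_0+s/q_1$.
- For any Banach couple, $[X_0,X_1]_\vartheta$ embeds in $(X_0,X_1)_{\vartheta,\infty}$.
- For distinct $s_\pm\in(0,1)$ with mean $\vartheta$, we have $\big([X_0,X_1]_{s_-},[X_0,X_1]_{s_+}\big)_{1/2,\infty}=(X_0,X_1)_{\vartheta,\infty}$.

The constants depend only on the indices. In particular, they do not depend on $n$ or $K$.

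**Step 1: The free flow.** Let $S(t)=1_De^{it\Delta}1_D$. It has norm at most $1$ on $L^2(A_0)$. Its scalar kernel is bounded by $t^{-d/2}$, so it maps $L^1(A_1)$ to $L^\infty(A_1)$ with norm at most $t^{-d/2}$.

Complex interpolation gives norm at most $t^{-ds/2}$ from $L^{q'}(A_s)$ to $L^q(A_s)$, where $1-2/q=s$. If $s\ge1/r$, then $q\ge p$. Since $|D|=1$, the same bound then holds from $L^{p'}(A_s)$ to $L^p(A_s)$. Use this for two distinct values $s_\pm\in(1/r,2/d)$ with mean $\vartheta$. Real interpolation gives
$$
\|S(t)\|_{Z^{p'}\to Z^p}\le Ct^{-a},\qquad a=d\vartheta/2<1. \tag{C.1}
$$

**Step 2: The data.** Let $F=(f_j)_j$. At each $x\in D$, the vector $S(t)F(x)$ has the form $(\langle f_j,\varphi\rangle)_j$ with $\|\varphi\|\le t^{-d/2}$. By Lemma 3.3,
$$
\|S(t)F\|_{L^\infty(A_1)}\le mt^{-d/2}.
$$
Also $\|S(t)F\|_{L^2(A_0)}\le m$. Interpolation and the inequality $2/(1-\vartheta)\ge p$ give
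$$
\|S(t)F\|_{Z^p}\le Cmt^{-a}. \tag{C.2}
$$

**Step 3: The nonlinearity.** Put $\mathcal N_t(Y)=V(t)Y+g_I(Y)$, and let $Y=Y_0+Y_1$. Since $1/p'=1/p+1/r$, Hölder's inequality and Lemma 3.3 give
$$
\begin{aligned}
\|\mathcal N_t(Y)-\mathcal N_t(Y_1)\|_{L^{p'}(A_0)}&\le(R+2)\|Y_0\|_{L^p(A_0)},\\
\|\mathcal N_t(Y_1)\|_{L^{p'}(A_1)}&\le(R+4)\|Y_1\|_{L^p(A_1)}.
\end{aligned}
$$
Hence
$$
\|\mathcal N_t(Y)\|_{Z^{p'}}\le(R+4)\|Y\|_{Z^p}. \tag{C.3}
$$

**Step 4: Duhamel's formula.** Let $Y(t)$ be the vector of the $n$ solutions, restricted to $D$. Then
$$
Y(t)=S(t)F-i\int_0^tS(t-t')\,\mathcal N_{t'}(Y(t'))\,dt' .
$$
Put $y(t)=\|Y(t)\|_{Z^p}$. The potential is bounded, mass is conserved, and all norms on $\mathbb C^n$ are equivalent. So $\mathcal N_t(Y(t))$ is bounded in $Z^{p'}$, and $\sup_tt^ay(t)$ is finite. By (C.1)–(C.3),
$$
y(t)\le Cmt^{-a}+C\int_0^t(t-t')^{-a}y(t')\,dt' ,
$$
where $C$ depends only on $d,r,R,\vartheta$.

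Since $a<1$, we can choose $\Lambda$, depending only on $C$ and $a$, such that
$$
Ct^a\int_0^t(t-t')^{-a}(t')^{-a}e^{-\Lambda(t-t')}\,dt'\le\tfrac12\qquad\text{for }0<t\le1 .
$$
It follows that $\sup_tt^ae^{-\Lambda t}y(t)\le2Cm$. Thus $\|Y(1)\|_{Z^p}\le2Ce^\Lambda m$, which gives the required decomposition for every $\lambda>0$. ∎
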